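# A direct proof of the compliers-defiers theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a binary treatment and a binary instrument that is randomly assigned, satisfies the exclusion restriction, and raises the treatment rate. De Chaisemartin (2013) showed that the usual IV formulas give the size, marginal outcome distributions, and average effect of some subgroup of compliers if and only if a "compliers-defiers" condition holds. The subgroup may be drawn at random, and the average effect requires an integrable outcome. His proof first builds another subgroup, which mimics the defiers, and then passes to its complement. This paper proves the full equivalence without that intermediate subgroup or the lemma behind it. One substitution turns the condition into a description of the target subgroup's density, and both implications follow.

## 1 Introduction

Instrumental variable (IV) estimates are usually read as effects on compliers, the subjects whom the instrument moves into treatment. Imbens & Angrist (1994) and Angrist et al. (1996) justify this reading when there are no defiers, and Imbens & Rubin (1997) extend it to outcome distributions. However, defiers are often hard to rule out. For a valid and relevant binary instrument and a binary treatment, Theorem 3.1 of de Chaisemartin (2013) says exactly when the same formulas still describe a subgroup of compliers: his compliers-defiers (CD) condition must hold. This paper gives a simpler proof of that theorem.

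The original argument matches people. It selects compliers, called comfiers, who are as numerous as the defiers and have the same marginal outcome distributions. A lemma shows that comfiers exist exactly when CD holds. Two further arguments lead from comfiers to the remaining compliers, called comvivors, and back.

I subtract densities before selecting anyone. CD asks for a function $g$ between zero and the compliers' density $c$. Written in terms of $h=c-g$, it asks for a function between zero and $c$ whose marginals are the ones IV identifies. But the functions between zero and $c$ are exactly the densities of subgroups of compliers, so this is already the conclusion of the theorem.

The theorem is de Chaisemartin's and the tools are standard; my contribution is the shorter route. The identity linking the data to compliers and defiers is his Equations (A.9) and (A.10), and goes back to Imbens & Rubin (1997) when there are no defiers. Small et al. (2014, Proposition 1) give a weighted form of it under stochastic monotonicity. Selecting subjects with a uniform threshold is the rejection method of von Neumann (1951), and the original proof uses an equivalent Bernoulli draw to select comfiers. Poirier & Słoczyński (2026, Theorem 3.1) use such a threshold to turn bounded nonnegative weights into a subpopulation. I derive everything I need, and invoke none of these results.

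In a related paper, de Chaisemartin (2017) starts from a subgroup of compliers with the defiers' size and average effect. His argument for average effects is short, but it proves a different statement, as Section 4 explains. The supplement to that paper treats quantile effects. I have not compared my proof with the supplement line by line; the detailed comparison below is with the 2013 proof, the only one I know of the equivalence as stated here.

Section 2 sets up the model and Section 3 states the theorem. Section 4 compares the two proofs, Section 5 adds covariates, and Section 6 closes the paper. Complete proofs are in Appendix A.

## 2 Framework and assumptions

The instrument is $Z\in\{0,1\}$, with $0<P(Z=1)<1$. Each subject has potential treatments $D_0,D_1\in\{0,1\}$ and potential outcomes $Y_{dz}$. We observe $Z$, $D=D_Z$, and $Y=Y_{DZ}$. Compliers and defiers are the events
$$C=\{D_1>D_0\},\qquad F=\{D_1<D_0\}.$$
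As in the original paper, the first stage is positive throughout:
$$\pi=P(D=1\mid Z=1)-P(D=1\mid Z=0)>0.$$

**Assumption 2.1** *(Independence)* $(Y_{00},Y_{01},Y_{10},Y_{11},D_0,D_1)$ is independent of $Z$.

**Assumption 2.2** *(Exclusion)* $Y_{d0}=Y_{d1}=Y_d$ for $d=0,1$.

Fix a $\sigma$-finite measure $\lambda$ that dominates the law of $(Y_0,Y_1)$. Let $c$ be the density of $(Y_0,Y_1)$ on $C$, meaning that
$$P\big((Y_0,Y_1)\in B,\ C\big)=\int_B c\,d\lambda$$
for all measurable $B$. Below, $d$ ranges over $\{0,1\}$ and $A$ over measurable sets of outcomes.

**Assumption 2.3** *(Compliers-defiers: CD)* Some measurable function $g(y_0,y_1)$ satisfies
$$0\le g\le c\quad \lambda\text{-a.e.},\qquad \int_{\{y_d\in A\}}g\,d\lambda=P(Y_d\in A,\ F)\quad\text{for all }d,A. \tag{2.1}$$

This is Assumption 2.6 of de Chaisemartin (2013) in integrated form. He requires that integrating either coordinate out of $g$ give the density of the other coordinate on $F$. When $\lambda$ is a product measure, as those partial integrals presuppose, the two forms are equivalent by Tonelli's theorem. Form (2.1) also makes sense for any other $\lambda$.

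A *subpopulation of compliers* is an event $V\subseteq C$. As in the original proof, membership may depend on an auxiliary random draw. I therefore enlarge the probability space, if necessary, to carry a variable $U$ that is uniform on $[0,1]$ and independent of all the variables of the model.

Some such convention is unavoidable. Suppose outcomes are constant, $P(C)=3/4$, $P(F)=1/4$, and $Z$ is a fair coin. Then CD holds and $\pi=1/2$. Yet on the four-point space recording only type and instrument, no subset of $C$ has probability $1/2$.

## 3 Identification of local treatment effects without comfiers

Let
$$Q_d(A)=\frac{P(Y\in A,\,D=d\mid Z=d)-P(Y\in A,\,D=d\mid Z=1-d)}{\pi},$$
$$W=\frac{E(Y\mid Z=1)-E(Y\mid Z=0)}{\pi}.$$
Each $Q_d$ is a signed measure, and has total mass 1 by the definition of $\pi$. Its density is the function denoted $f_d$ in the original paper. So (3.2) and (3.3) below say that $Y_0$ and $Y_1$ have densities $f_0$ and $f_1$ given $V$.

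**Theorem 3.1** *(de Chaisemartin, 2013)* *Let Assumptions 2.1 and 2.2 hold, with $\pi>0$. Let outcomes be real with $E|Y|<\infty$, so that the Wald ratio $W$ is defined. Then CD holds if and only if some subpopulation of compliers $V$ satisfies*
$$P(V)=\pi, \tag{3.1}$$
$$P(Y_0\in A\mid V)=Q_0(A)\quad\text{for all }A, \tag{3.2}$$
$$P(Y_1\in A\mid V)=Q_1(A)\quad\text{for all }A, \tag{3.3}$$
$$E[Y_1-Y_0\mid V]=W. \tag{3.4}$$
*If (3.4) is omitted, the equivalence holds for outcomes in any measurable space, with no moment condition.*

To see how the proof works, take the 25 subjects in Figure 3 of the original paper. Outcomes are binary, with rows indexed by $y_0$ and columns by $y_1$. The counts are
$$\text{compliers: }\begin{pmatrix}5&3\\3&4\end{pmatrix},\qquad \text{defiers: }\begin{pmatrix}2&4\\2&2\end{pmatrix}.$$
The data reveal the margins of the first table minus those of the second. These are $(2,3)$ for the rows and $(4,1)$ for the columns.

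CD asks for a table that fits inside the compliers' table and has the defiers' margins. The conclusion asks for a table that fits inside the compliers' table and has the revealed margins. Subtracting a solution of either problem from the compliers' table solves the other:
$$\underbrace{\begin{pmatrix}5&3\\3&4\end{pmatrix}}_{25c}-\underbrace{\begin{pmatrix}3&3\\1&3\end{pmatrix}}_{25g}=\underbrace{\begin{pmatrix}2&0\\2&1\end{pmatrix}}_{25h}.$$
The five compliers in the last table form $V$, and their average effect is $-2/5=W$. The general proof is this subtraction, with densities in place of tables.

## 4 What makes this proof simpler?

In the original argument, the complement is taken among subjects. Comfiers must therefore be constructed first, and their size and conditional distributions checked. Each marginal is then carried over to the comvivors, and carried back for the converse.

Taken among densities, the complement is the substitution $h=c-g$, which is its own inverse. It serves both implications at once, and defiers play no further part. In addition, the instrument weights $Y_0$ and $Y_1$ by the same variable $D_1-D_0$, so one calculation covers both outcomes.

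| | Original proof | This proof |
|---|---|---|
| Subpopulations constructed | two | one |
| Auxiliary lemmas | one, with two implications | none |
| Complement arguments | one in each direction | one substitution |
| Calculations to repeat for $Y_1$ | four | none |
| Numbered equations in the proof | ten | two |
| Division by $P(F)$ | yes | no |

As nothing is divided by $P(F)$, the case without defiers needs no separate treatment. Equation (3.4) comes directly from (3.2) and (3.3), without the decomposition of $W$ into complier and defier effects of Angrist et al. (1996). The only outside tools are the Tonelli and Radon-Nikodym theorems. The original proof needs both as well, to integrate out a coordinate and to give a subgroup a density.

The argument for average effects in de Chaisemartin (2017) is not a substitute. It takes the matching subgroup as its hypothesis, and matching means does not give (3.2) or (3.3). For instance, let $0<P(F)<P(C)$, with $Y_0=Y_1=0$ on $C$ and $Y_0=Y_1=1$ on $F$. Every subgroup of compliers of size $P(F)$ has the defiers' average effect. But $Q_d(\{1\})=-P(F)/\pi<0$, so $Q_d$ is not the distribution of any subpopulation.

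## 5 Extension to covariates

The proof does not depend on the number of marginals being matched. Let $X$ be a vector of covariates. Let $\lambda$ now be a $\sigma$-finite measure dominating the law of $(Y_0,Y_1,X)$, and let $c$ be the density of that vector on $C$.

**Assumption 5.1** *(CD-X)* Some measurable $g(y_0,y_1,x)$ satisfies (2.1) and, for all measurable $B$,
$$\int_{\{x\in B\}}g\,d\lambda=P(X\in B,\ F).$$

Let
$$Q_X(B)=\frac{P(X\in B,\,D=0\mid Z=0)-P(X\in B,\,D=0\mid Z=1)}{\pi}.$$

**Theorem 5.1** *In the setting of Theorem 3.1, suppose also that $(X,D_0,D_1)$ is independent of $Z$. Then CD-X holds if and only if some subpopulation of compliers $V$ satisfies (3.1)–(3.4) and $P(X\in B\mid V)=Q_X(B)$ for all measurable $B$.*

Sufficiency of CD-X is Theorem 4.1 of de Chaisemartin (2013). The independence condition on $X$ is not listed there, but it cannot simply be dropped. If $X=Z$ and there are no defiers, CD-X holds with $g=0$, while $Q_X(\{1\})<0$ whenever $P(D=0\mid Z=1)>0$.

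## 6 Concluding comments

With a valid and relevant binary instrument and a binary treatment, CD says that $\pi Q_0$ and $\pi Q_1$ are the marginals of a nonnegative density lying under that of the compliers. Once the condition is written this way, a single random draw produces the subpopulation. Comfiers remain a helpful way to interpret CD, but the theorem can be proved without them.

## A Proofs

**Proof of Theorem 3.1:**

For both values of $d$, we have $1\{D_d=d\}-1\{D_{1-d}=d\}=D_1-D_0=1_C-1_F$. Assumptions 2.1 and 2.2 therefore give
$$\pi Q_d(A)=E\big[(1_C-1_F)\,1\{Y_d\in A\}\big]=\int_{\{y_d\in A\}}c\,d\lambda-P(Y_d\in A,\ F). \tag{A.1}$$
Hence $g$ satisfies (2.1) if and only if $h=c-g$ satisfies
$$0\le h\le c\quad\lambda\text{-a.e.},\qquad \int_{\{y_d\in A\}}h\,d\lambda=\pi Q_d(A)\quad\text{for all }d,A. \tag{A.2}$$

Given such an $h$, let $V=C\cap\{U\,c(Y_0,Y_1)<h(Y_0,Y_1)\}$. For numbers $0\le b\le a$ we have $a\,P(Ua<b)=b$, so integrating out the independent variable $U$ gives
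$$P(Y_d\in A,\ V)=\int_{\{y_d\in A\}}h\,d\lambda=\pi Q_d(A).$$
Taking $A$ to be the whole space yields (3.1), and dividing by $\pi$ then yields (3.2) and (3.3). By definition, $\pi(Q_1-Q_0)$ is the law of $Y$ given $Z=1$ minus its law given $Z=0$. When $E|Y|<\infty$, each $Q_d$ has a finite first moment, so $E[Y_1-Y_0\mid V]=\int y\,d(Q_1-Q_0)=W$.

Conversely, let $V\subseteq C$ satisfy (3.1)–(3.3). The measure $B\mapsto P((Y_0,Y_1)\in B,\ V)$ is bounded above by $B\mapsto\int_B c\,d\lambda$. By the Radon-Nikodym theorem, it has a density $h$ with $0\le h\le c$ almost everywhere. Its marginals are $P(V)\,P(Y_d\in A\mid V)=\pi Q_d(A)$, so $h$ satisfies (A.2) and CD holds.

QED.

**Proof of Theorem 5.1:**

Since $(X,D_0,D_1)$ is independent of $Z$,
$$\pi Q_X(B)=E\big[(D_1-D_0)\,1\{X\in B\}\big]=\int_{\{x\in B\}}c\,d\lambda-P(X\in B,\ F).$$
This is (A.1) for the third coordinate. Thus $g$ satisfies CD-X if and only if $h=c-g$ lies between $0$ and $c$ and has marginals $\pi Q_0$, $\pi Q_1$, and $\pi Q_X$. The last two paragraphs of the preceding proof now apply to these three marginals, with $(Y_0,Y_1,X)$ in place of $(Y_0,Y_1)$.

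QED.
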